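# A SHARP LIMIT ON THE GAIN FROM DISTRIBUTIONAL LIKELIHOOD RATIOS FOR SELECTION IN MIXING MDPs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Likelihood-ratio (LR) selection in reinforcement learning ranks initial states by the probability that the return falls below a threshold. It uses the whole conditional return distribution, and its ranking can change with the threshold. We determine how much an exact return model can gain over the best single ranking. Suppose that the target policy has a stationary state distribution and mixing coefficients $\beta(\tau)$, and put $\kappa=\min_\tau\{\tau(1-\gamma)+\beta(\tau)\}$. For arbitrary rewards whose discounted sum converges, we prove that the conditional return distributions are translates of one law, up to a stationary-average Kolmogorov error $O(\kappa)$. The constant is universal, and no moment, density or non-lattice condition is needed. If the test states have bounded density relative to the stationary law, one ranking therefore serves all thresholds. It loses $O(\kappa)$ true discoveries per test state against an oracle LR selection of the same size. A finite-state construction shows that the order $\min\{1,\kappa\}$ is sharp for every discount factor and every nonincreasing bound on the mixing coefficients. All results are at the population level.

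## 1 INTRODUCTION

A policy that is too risky to deploy everywhere may still be deployed on initial states whose return $G$ is likely to exceed a threshold $c$. Anonymous (2027) formulate this task as selection with false discovery rate (FDR) control. They fit the conditional distribution function $F(\cdot\mid s)$ of the return, rank states by the likelihood ratio $F(c\mid s)/\{1-F(c\mid s)\}$, and calibrate the cutoff on $k$-step rollouts.

They note that this ranking can agree with a residual-based one in a homoscedastic location model. They attribute its advantage to differences in spread, skewness and modality, and they name better tail estimation as a direction for further work. Return distributions cannot be assigned freely, however, because the Bellman equation ties them together. This raises the following question.

*How much can any improvement of the return model, up to and including the true distribution, gain over one scalar ranking that is used for every threshold?*

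We answer it up to numerical constants, for target policies with a stationary state distribution $\mu$. For a nonincreasing nonnegative sequence $\theta$, write

$$\kappa(\theta)=\min_{\tau\ge1}\{\tau(1-\gamma)+\theta(\tau)\},\tag{1}$$

and let $\beta$ be the sequence of $\beta$-mixing coefficients of the state chain. Our results are as follows.

(i) Whenever the return converges, there are a function $V$ and a distribution function $\Phi$ such that $\sup_x|F(x\mid s)-\Phi(x-V(s))|$ has $\mu$-average $O(\kappa(\beta))$. The bound is uniform over all rewards.

(ii) If the test distribution has bounded density relative to $\mu$, ranking by $V$ loses $O(\kappa(\beta))$ true discoveries per test state against any selection of the same size. We also give comparisons at the exact FDR level, and an error bound for $k$-step calibration with the location model.

(iii) For every $\gamma$ and $\theta$, there is a finite-state MDP with $\beta\le\theta$ in which every single ranking loses at least $\min\{1,\kappa(\theta)\}/3000$ at some threshold.

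Result (i) does not say that the return forgets the initial state. Even with independent states, $F(c\mid s)$ can range from $0$ to nearly $1$, and ranking by the value function can be exactly backwards (Example 1). Mixing removes the dependence of the *shape* on the state, while the location remains free.

### 1.1 Related Works

**Selection with FDR control.** Jin & Candès (2023) select by conformal p-values. Qin et al. (2025) introduce the LR rule for observed outcomes, and observe that it reduces to ranking by location in an exact location-shift model. Anonymous (2027) extend the rule to discounted returns. In both papers the location model is a special case that one may assume. We derive an approximate location model from the dynamics and find its worst-case error. Rules that look at the whole test batch can outperform fixed cutoffs under the FDR (Heller & Rosset, 2021; Nie & Wu, 2023), so our comparison also covers such rules.

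**The value of distributional models.** Lyle et al. (2019) identify settings in which distributional and expected-value updates give the same value estimates. Rowland et al. (2019) study which finite collections of statistics are closed under Bellman updates. Neither work bounds the variation of the return's shape across states.

**Limit theorems for discounted and Markov sums.** Gerber (1971) proves a Berry–Esseen bound of order $\sqrt{1-\gamma}$ for discounted sums. Later work gives functional limit theorems (Iksanov et al., 2021) and Edgeworth expansions (Blanchet & Glynn, 2023). In first-order Edgeworth expansions for Markov chains, the initial distribution enters through a shift (Hervé & Pène, 2010). This suggests (i) for a fixed regular reward. Such expansions need moment, nondegeneracy and non-lattice conditions, and their remainders depend on the reward. Our bound is uniform over reward laws, in the spirit of the uniform limit theorems of Kolmogorov (1956) and Arak & Zaitsev (1988) for independent sums.

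Our proof borrows two ideas from Dolgopyat & Sarig (2023), who treat bounded functionals of uniformly elliptic chains. One is to measure noise by comparing two paths with common endpoints. The other is to extract a potential when this noise is small. The potential is then removed by reward shaping (Ng et al., 1999).

## 2 Problem Setup

Fix a target policy on a time-homogeneous MDP with a standard Borel state space $\mathcal X$. Under this policy, $(R_t,S_{t+1})$ is drawn from a kernel given $S_t$. The reward may be random and may depend on the next state. Let $P$ be the state transition kernel, let $\gamma\in(0,1)$, and put

$$G=\sum_{t\ge0}\gamma^tR_t,\qquad F(x\mid s)=\mathbb P(G\le x\mid S_0=s).$$

There are $m$ independent test units. Unit $j$ has an observed initial state with law $\nu$ and an unobserved return $G_j$. A *procedure* outputs a set $\mathcal S\subseteq\{1,\dots,m\}$ that is conditionally independent of the test returns given the test states. It may use offline data, randomization or full knowledge of the MDP. Its error and power are

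$$\mathrm{FDR}=\mathbb E\left[\frac{\#\{j\in\mathcal S:G_j\le c\}}{1\vee|\mathcal S|}\right],\qquad \mathrm{Power}=\mathbb E\left[\frac{\#\{j\in\mathcal S:G_j>c\}}{1\vee\#\{j:G_j>c\}}\right].$$

A *fixed rule* $a:\mathcal X\to[0,1]$ selects a unit in state $s$ with probability $a(s)$, independently across units. Its mass and false mass are

$$b=\int a\,d\nu,\qquad \ell(a;c)=\int a(s)F(c\mid s)\,\nu(ds).$$

Let $p_c=\mathbb P(G_1>c)$, and suppose $b,p_c>0$. Conditioning on the selected set, or on the set of successful units, gives the identities

$$\mathrm{FDR}(a)=\frac{\ell(a;c)}b\{1-(1-b)^m\},\qquad \mathrm{Power}(a)=\frac{b-\ell(a;c)}{p_c}\{1-(1-p_c)^m\}\tag{2}$$

(compare Qin et al., 2025). The *oracle LR rule* $a^{\rm LR}_{c,b}$ selects the mass $b$ with the smallest values of $F(c\mid s)$, randomizing at ties. It minimizes $\ell(a;c)$ among fixed rules of mass $b$.

## 3 Selection by a Single Score

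### 3.1 The Gain of Likelihood-Ratio Selection

A *score* is a measurable function $U:\mathcal X\to\mathbb R$. The rule $a^U_b$ selects the mass $b$ with the largest scores, randomizing at ties. Define

$$\Gamma(U)=\sup_{c\in\mathbb R,\ b\in[0,1]}\big\{\ell(a^U_b;c)-\ell(a^{\rm LR}_{c,b};c)\big\}.$$

This is the largest expected number of additional true discoveries per test unit that the oracle makes at equal selection mass.

### 3.2 Location Models

A location model consists of a score $V$ and one distribution function $\Phi$. Its error under a stationary law $\mu$ is

$$\Delta(V,\Phi)=\int\sup_x\big|F(x\mid s)-\Phi(x-V(s))\big|\,\mu(ds).$$

In such a model, ranking by $V$ is an LR ranking for every $c$. The model can also be used in the temporal decomposition of Anonymous (2027). The population version of their $k$-step estimate of the false mass then becomes

$$\ell_k(a;c)=\mathbb E\left[a(S_0)\,\Phi\left(\frac{c-\sum_{t<k}\gamma^tR_t}{\gamma^k}-V(S_k)\right)\right],\qquad S_0\sim\nu.$$

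Off-policy calibration with exact importance weights has the same population value.

## 4 Theoretical Results

ASSUMPTION **1** (**Stationary Law**). *The kernel $P$ has an invariant probability $\mu$, and the series defining $G$ converges almost surely when $S_0\sim\mu$.*

The series converges, for example, if $\mathbb E_\mu\log(1+|R_0|)<\infty$. We place no other restriction on the rewards.

ASSUMPTION **2** (**Test Coverage**). *The test law satisfies $d\nu/d\mu\le K$.*

This assumption is used only for the selection results. It excludes test states that the stationary chain never visits, whose return laws are not constrained by mixing.

We use two mixing coefficients:

$$\beta(\tau)=\int\sup_B|\mu(B)-P^\tau(s,B)|\,\mu(ds),\qquad \vartheta(\tau)=\int\sup_B\{\tfrac12\mu(B)-P^\tau(s,B)\}\,\mu(ds).$$

Clearly $\vartheta\le\beta$, and $\vartheta(\tau)=0$ if $P^\tau(s,\cdot)\ge\mu/2$ for all $s$. Both sequences are nonincreasing, because applying $P$ to a signed measure cannot increase the mass of its positive part.

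THEOREM **1** (**Common Shape**). *There is a numerical constant $C_0$ such that, under Assumption 1, some location model satisfies*

$$\Delta(V,\Phi)\le C_0\,\kappa(\vartheta)\le C_0\,\kappa(\beta).$$

The proof groups time into blocks that are long enough to mix. It chooses a unit of reward in which the truncated noise per block is a large constant times the discount per block. Shaping then makes the block rewards small in this unit, while the accumulated noise makes the return smooth. A first-order expansion shows that the remaining effect of the initial state is a shift.

THEOREM **2** (**Limit on the Selection Gain**). *Suppose Assumptions 1 and 2 hold. Let $(V,\Phi)$ be given by Theorem 1, and put $\delta=C_0K\kappa(\vartheta)$. The following statements hold for all $c$, $m$ and $\alpha\in(0,1)$.*

*(i) $\Gamma(V)\le\delta$.*

*(ii) Let $a$ be a fixed rule with mass $b>0$ and $\mathrm{FDR}(a)\le\alpha$, and suppose $p_c>0$. Apply $a^V_b$ with probability $\alpha b/(\alpha b+\delta)$, and otherwise select nothing. This procedure has $\mathrm{FDR}\le\alpha$ and*

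$$\mathrm{Power}\ge\mathrm{Power}(a)-\Big(1+\frac1\alpha\Big)\frac{\delta}{p_c}.$$

*(iii) For any procedure, replacing $\mathcal S$ by the $|\mathcal S|$ units with the largest $V$ loses at most $m\delta$ expected true discoveries. If the procedure has $\mathrm{FDR}\le\alpha$, then some procedure that always selects a top segment of the $V$-ranking has $\mathrm{FDR}\le\alpha$ and loses at most $m(\delta+2\sqrt{\delta/\alpha})$.*

*(iv) For every fixed rule $a$ and every $k\ge0$, $|\ell_k(a;c)-\ell(a;c)|\le\delta$.*

Parts (i)–(iii) bound what a better return model can add to the ranking. Part (iv) does the same for calibration: a rule of mass $b$ with $\ell_k(a;c)\le\alpha b$ has FDR at most $\alpha+\delta/b$. The corresponding bound of Anonymous (2027), which covers general fitted models, needs a bounded return density and a worst-case Wasserstein error. Neither is needed for this location model.

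THEOREM **3** (**Matching Lower Bound**). *Let $\gamma\in(0,1)$, and let $\theta(1)\ge\theta(2)\ge\dots\ge0$. There is a finite-state MDP with bounded rewards, bounded return densities, $\nu=\mu$ and $\beta\le\theta$, in which every score $U$ and every location model $(V,\Phi)$ satisfy*

$$\Gamma(U)\ge\frac{\min\{1,\kappa(\theta)\}}{3000},\qquad \Delta(V,\Phi)\ge\frac{\min\{1,\kappa(\theta)\}}{3000}.$$

Consider all MDPs that satisfy Assumption 1 with $\nu=\mu$ and $\beta\le\theta$. By Theorems 1–3, the worst-case values of $\inf_U\Gamma(U)$ and $\inf_{V,\Phi}\Delta(V,\Phi)$ both have order $\min\{1,\kappa(\theta)\}$. The same holds with $\vartheta$ in place of $\beta$. Evaluating (1) gives three standard cases.

| Mixing condition | Order of the worst-case gain |
|---|---|
| $P^\tau(s,\cdot)\ge\mu/2$ for all $s$ | $\min\{1,\tau(1-\gamma)\}$ |
| $\beta(j)\le e^{-j/t}$, with $1\le t\le\frac1{2(1-\gamma)}$ | $t(1-\gamma)\log\frac1{t(1-\gamma)}$ |
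| $\beta(j)\le j^{-r}$, with $r>0$ | $(1-\gamma)^{r/(r+1)}$ |

## 5 Examples

**Example 1 (The value function can be the wrong score).** Let the states be independent fair bits. Let $B_t$ be independent Bernoulli$(p)$ variables, and set

$$R_t=S_t-\gamma S_{t+1}+(2/p)(1-S_t)B_t.$$

Then $G=S_0+W$, where $W\ge0$ and $\mathbb E\sqrt W\le\sqrt{2p}/(1-\sqrt\gamma)$. The expected return of state $0$ exceeds that of state $1$ by one. Yet $F(\frac12\mid1)=0$, while $F(\frac12\mid0)\to1$ as $p\to0$. At $b=c=\frac12$, the loss from ranking by the value function tends to $\frac12$, although $\kappa(\beta)=1-\gamma$. Theorem 2 therefore does not justify mean-based ranking.

**Example 2 (Discounting is essential for the rate).** Let the states be independent fair bits, and let $R_t$ be $S_t$ times another independent fair bit. Consider the undiscounted sum of $T$ rewards. From state $0$, its distribution function $B$ is that of a Binomial$(T-1,\frac14)$ variable. From state $1$, it is $\{B(x)+B(x-1)\}/2$. The latter takes the midpoint of the largest jump of $B$ as a value, and this jump has order $T^{-1/2}$. Every location model thus has error at least of order $T^{-1/2}$. With discount factor $1-1/T$, Theorem 1 gives error $O(1/T)$.

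**Example 3 (A linear system).** The first environment of Anonymous (2027) has Gaussian transition noise and satisfies $\mathbb E(\|S_{t+1}\|^2\mid S_t)=0.81\|S_t\|^2+0.4$. Its coefficients $\beta(j)$ therefore decay geometrically (Meyn & Tweedie, 2009, Chapter 15). As $\gamma\to1$, Theorem 1 gives error $O((1-\gamma)\log\frac1{1-\gamma})$, uniformly over rewards with a convergent return. Our constants are not optimized, so this gives no numerical prediction for their experiments at $\gamma=0.8$.

## 6 Conclusion

With stationary test states, the worst-case advantage of exact distributional likelihood ratios over the best single ranking has order $\min\{1,\kappa(\beta)\}$ at equal selection mass. A substantial advantage requires an effective horizon not much longer than the mixing time, or test states that are poorly covered by the stationary law. Measured as power, it can also arise when successes are rare. We have not addressed how to estimate $V$ from offline data. We also do not claim that the dependence on $\alpha$ in Theorem 2(ii), or the square root in Theorem 2(iii), is optimal.

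# A TECHNICAL DETAILS

In Sections A.1 and A.2, $\lesssim$ and $O(\cdot)$ hide numerical constants only. The symbols $\mathbb P$ and $\mathbb E$ refer to the stationary process, and $\mathbb P_s$ and $\mathbb E_s$ condition on $S_0=s$. Statements about $s$ hold $\mu$-almost everywhere.

## A.1 Proof of Theorem 1

**(1) Reduction and notation.** Write $\kappa=\kappa(\vartheta)$, so that $\kappa\ge1-\gamma$. Since $\Delta\le1$, we may assume $\kappa\le1/400$. Put

$$\tau=\lceil\kappa/(1-\gamma)\rceil,\qquad\varepsilon=\tau\log(1/\gamma),\qquad\lambda=\gamma^\tau=e^{-\varepsilon}.$$

This $\tau$ is at least the minimizer in (1). Hence

$$\vartheta(\tau)\le\kappa\le\varepsilon\le4\kappa\le1/100,$$

and it suffices to find a location model with error $O(\varepsilon)$.

We observe the chain every $\tau$ steps. From now on, $S_j$ stands for $S_{j\tau}$ and $P$ for $P^\tau$. With $X_j=\sum_{t<\tau}\gamma^tR_{j\tau+t}$, we have $G=\sum_j\lambda^jX_j$. The Jordan decomposition of $P(s,\cdot)-\mu/2$ gives nonnegative kernels $Q$ and $N$ such that

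$$P(s,\cdot)=\tfrac12\mu+Q(s,\cdot)-N(s,\cdot),\qquad N(s,ds')=\eta(s,s')\mu(ds').\tag{3}$$

Here $0\le\eta\le\frac12$ and $\iint\eta\,d\mu\,d\mu\le\varepsilon$. Also $Q(s,\mathcal X)=\frac12+N(s,\mathcal X)\le1$.

For a bounded measurable function $u(s,x)$ that is right-continuous in $x$, define

$$\|u\|_q^q=\int\sup_x|u(s,x)|^q\,\mu(ds),\qquad\bar u(x)=\int u(s,x)\,\mu(ds),\qquad Du(s,x)=u(s,x/\lambda).$$

Kernels act on the variable $s$. The map $D$ preserves these norms and commutes with $P$.

Let $Y=X_0+\lambda X_1+\lambda^2X_2$. Let $Y'$ be a conditionally independent copy of $Y$ given $(S_0,S_3)$, and put $Z=Y-Y'$. Finally, let $\omega_\sigma(x)=\min\{1,|x|/\sigma\}$ for $\sigma>0$, and $\omega_0(x)=\mathbb I\{x\ne0\}$.

**(2) Choice of scale and shaping.** Let $\Lambda$ be the numerical constant of Lemma 4. If $\mathbb P(Z\ne0)\le\Lambda\varepsilon$, set $\sigma=0$. Otherwise, by continuity, there is $\sigma>0$ with $\mathbb E\,\omega_\sigma(Z)^2=\Lambda\varepsilon$. In both cases Lemma 2 gives a function $V_0$ such that

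$$\widetilde X=X_0-V_0(S_0)+\lambda V_0(S_1)\quad\text{satisfies}\quad\mathbb E\,\omega_\sigma(\widetilde X)^2\lesssim\varepsilon.\tag{4}$$

Put $H(s,x)=F(x+V_0(s)\mid s)$. The Markov property gives

$$H(s,x)=\mathbb E_s\,H\big(S_1,(x-\widetilde X)/\lambda\big).\tag{5}$$

If $\sigma=0$, then $\|H-PDH\|_1\le\mathbb P(\widetilde X\ne0)\lesssim\varepsilon$. Lemma 1(c) gives $\|H-\bar H\|_1\lesssim\varepsilon$, so $(V_0,\bar H)$ is the required model.

Suppose now that $\sigma>0$. The claim is invariant under rescaling the rewards, so take $\sigma=1$. Write $W=\min\{1,|\widetilde X|\}$, so that $\mathbb EW^2\lesssim\varepsilon$. Lemma 4 provides functions $f(s,x)$ and $\chi(s)\ge\varepsilon$ with $|f|+|\partial_xf|\lesssim1$, $\int\chi\,d\mu\lesssim\varepsilon$, and

$$|H(s,x+y)-H(s,x)-yf(s,x)|\lesssim y^2+\chi(s)\qquad\text{for all }x,y.\tag{6}$$

**(3) The function $f$ is nearly independent of the state.** Fix $s$, and put $h=h(s)=\{\chi(s)+P\chi(s)\}^{1/2}$. Take the difference quotient of (5) between $x$ and $x+h$, and apply (6) on both sides. This gives

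$$f(s,x)=\lambda^{-1}\mathbb E_sf\big(S_1,(x-\widetilde X)/\lambda\big)+O(h)=PDf(s,x)+O(h+\mathbb E_sW).$$

The second equality holds because $f$ is bounded and Lipschitz, and $\lambda^{-1}-1\lesssim\varepsilon\le h$. Since $\|h\|_2\lesssim\sqrt\varepsilon$, we obtain $\|f-PDf\|_2\lesssim\sqrt\varepsilon$. Averaging over $s$ bounds $\bar f-D\bar f$, and Lemma 1(c) bounds $f-\bar f$. Together these give

$$\sup_x|\bar f(x)-D\bar f(x)|\lesssim\sqrt\varepsilon,\qquad\|Df-\bar f\|_2\lesssim\sqrt\varepsilon.\tag{7}$$

**(4) First-order expansion.** Let $X^\circ=\widetilde X\,\mathbb I\{|\widetilde X|\le1\}$. Uniformly in $x$,

$$H\big(S_1,(x-\widetilde X)/\lambda\big)=DH(S_1,x)-X^\circ Df(S_1,x)+O\big(W^2+\chi(S_1)\big).$$

This follows from (6) when $|\widetilde X|\le1$, and is trivial otherwise because $W=1$. Replace $Df(S_1,x)$ by $\bar f(x)$. By Cauchy–Schwarz and (7), the expected supremum over $x$ of the resulting error is at most $(\mathbb EW^2)^{1/2}\|Df-\bar f\|_2\lesssim\varepsilon$. With $d(s)=\mathbb E_sX^\circ$, equation (5) becomes

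$$H=PDH-d\,\bar f+e_1,\qquad\|e_1\|_1\lesssim\varepsilon.\tag{8}$$

Note that $|d|\le1$ and $\|d\|_2\lesssim\sqrt\varepsilon$.

**(5) Absorbing the first-order term.** Let $Q'(s,\cdot)=Q(s,\cdot)/\{2Q(s,\mathcal X)\}$. This kernel has mass $\frac12$, and $Q-Q'$ is nonnegative with mass $N(s,\mathcal X)$. The function $v=\sum_{j\ge0}(Q')^jd$ satisfies $|v|\le2$ and $v=d+Q'v$. By Lemma 1(a),

$$\|v\|_2\le\|d\|_2+\tfrac34\|v\|_2+2\sqrt\varepsilon,\qquad\text{so}\qquad\|v\|_2\lesssim\sqrt\varepsilon.$$

By (3), $v-Pv=d+d_0+e_2$, where $d_0$ is a constant and $|e_2(s)|\le4N(s,\mathcal X)$. Now subtract from $v$ its $\mu$-mean. This leaves $v-Pv$ unchanged, does not increase $\|v\|_2$, and keeps $|v|\le4$.

Set $u=H+v\bar f$. Then $|u|\lesssim1$ and $\bar u=\bar H$. By (8),

$$u-PDu=d_0\bar f+e_1+e_2\bar f+(Pv)(\bar f-D\bar f).$$

The first term does not depend on $s$. Each of the other three has $\|\cdot\|_1$-norm $O(\varepsilon)$, using (7) for the last. Lemma 1(c) therefore gives

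$$\|H+v\bar f-\bar H\|_1\lesssim\varepsilon.$$

Averaging (6) over the state gives $|\bar H(x-y)-\bar H(x)+y\bar f(x)|\lesssim y^2+\varepsilon$ for all $x,y$. Taking $y=v(s)$ and using $\|v\|_2^2\lesssim\varepsilon$, we conclude that

$$\int\sup_x|H(s,x)-\bar H(x-v(s))|\,\mu(ds)\lesssim\varepsilon.$$

The theorem follows with $V=V_0+v$ and $\Phi=\bar H$. □

## A.2 Auxiliary Lemmas

We keep the notation of step (1).

LEMMA **1** (Contraction). *Let $q\in\{1,2\}$ and $|u|\le B$.*

*(a) $\|Q|u|\|_q\le\frac34\|u\|_q+B\varepsilon^{1/q}$.*

*(b) If $\bar u=0$, then $\|Pu\|_q\le\frac34\|u\|_q+2B\varepsilon^{1/q}$.*

*(c) If $u=PDu+g+e$ and $g$ does not depend on $s$, then $\|u-\bar u\|_q\le8\|e\|_q+16B\varepsilon^{1/q}$.*

*Proof.* Let $u^*(s)=\sup_x|u(s,x)|$. The kernel $Q$ has mass at most one. Jensen's inequality, (3) and $\mu P=\mu$ thus give

$$\int(Qu^*)^q\,d\mu\le\int Q\{(u^*)^q\}\,d\mu\le\tfrac12\|u\|_q^q+B^q\varepsilon.$$

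Since $2^{-1/q}\le\frac34$, this proves (a). If $\bar u=0$, then $Pu=Qu-Nu$ and $\|Nu\|_q\le B\varepsilon^{1/q}$, which proves (b). For (c), the function $w=u-\bar u$ is bounded by $2B$ and satisfies $w=PDw+e-\bar e$. By (b), $\|w\|_q\le\frac34\|w\|_q+4B\varepsilon^{1/q}+2\|e\|_q$. □

The next lemma is a truncated and discounted analogue of the gradient lemma of Dolgopyat & Sarig (2023).

LEMMA **2** (Extraction of a potential). *Let $\sigma\ge0$ and $\Lambda\ge1$, and suppose $\mathbb E\,\omega_\sigma(Z)^2\le\Lambda\varepsilon$. Then some measurable $V_0:\mathcal X\to\mathbb R$ satisfies*

$$\mathbb E\,\omega_\sigma\{X_0-V_0(S_0)+\lambda V_0(S_1)\}^2\lesssim\Lambda\varepsilon.$$

*Proof.* Represent $X_j=r(S_j,S_{j+1},U_j)$, where $r$ is measurable and real-valued, and the $U_j$ are independent uniform variables that are independent of the states. Write $A\approx B$ under a given law if $\omega_\sigma(A-B)^2$ has expectation $O(\Lambda\varepsilon)$. Since $\omega_\sigma$ is subadditive, boundedly many such relations may be added, or multiplied by constants in $[-2,2]$.

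Consider two other laws of $(S_0,\dots,S_3)$, keeping the $U_j$ independent. Under $\mathbb P_1$, the pair $(S_1,S_2)$ has its stationary law, and $S_0,S_3$ are independent draws from $\mu$. Under $\mathbb P_2$, all four states are independent draws from $\mu$.

By (3), $\mu\le2P(s,\cdot)+2N(s,\cdot)$. Use this to replace the independent steps by Markov steps, one at a time. Every state retains the marginal law $\mu$, so each replacement costs a factor $2$ and an additive $2\varepsilon$. Hence

$$\mathbb E_i\,g\le8\,\mathbb E\,g+14\varepsilon\qquad(i=1,2;\ 0\le g\le1).$$

Thus every relation $\approx$ under $\mathbb P$ also holds under $\mathbb P_1$ and $\mathbb P_2$.

Write $Y'$ as a function of $(S_0,S_3)$ and an independent uniform variable. By Fubini's theorem, we can fix the value of that variable so as to obtain a function $y$ with

$$r(S_0,S_1,U_0)+\lambda X_1+\lambda^2r(S_2,S_3,U_2)\approx y(S_0,S_3).\tag{9}$$

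Under $\mathbb P_1$, the variables $(S_0,U_0,S_3,U_2)$ are independent of $(S_1,S_2,U_1)$. Fixing the former by Fubini's theorem gives functions $g_1,g_2$ with $X_1\approx g_1(S_1)+g_2(S_2)$. This relation involves only one stationary transition, so it holds under $\mathbb P$ at every time.

Substitute it three times in (9). With $g_3=g_2+\lambda g_1$, we obtain

$$g_1(S_0)+g_3(S_1)+\lambda g_3(S_2)+\lambda^2g_2(S_3)\approx y(S_0,S_3).$$

Pass to $\mathbb P_2$ and fix $S_0,S_2,S_3$. This gives $g_3(S_1)\approx g_0$ for a constant $g_0$. Therefore $X_0\approx g_1(S_0)-\lambda g_1(S_1)+g_0$ under $\mathbb P$. Take $V_0=g_1+g_0/(1-\lambda)$. □

The third lemma shows how discounting replaces a non-lattice condition. For $z\ne0$, let $j_z$ be the least $j\ge0$ with $\lambda^{4j+1}|z|\le1$.

LEMMA **3** (Oscillation along a geometric sequence). *There is a numerical constant $c_1\in(0,1)$ with the following property. Let $z\ne0$, and let $\xi_j\in[0,1]$ satisfy*

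$$\sum_{j=j_z}^{j_z+n-1}\xi_j\le c_1n\qquad\text{for all integers }n\ge1/\varepsilon.\tag{10}$$

*Then, for all $|t|\le1/\varepsilon$,*

$$\sum_{j\ge0}(1-\xi_j)\{1-\cos(\lambda^{4j+1}tz)\}\ge\frac{c_1}\varepsilon\min\{1,z^2\}\log(1+t^2).$$

*Proof.* Assume $t\ne0$. Put

$$y_j=\lambda^{4j+1}|tz|,\qquad w=|t|\min\{1,|z|\},\qquad w_0=\min\{1,w\},\qquad n=\lceil\varepsilon^{-1}\log(8+8w)\rceil.$$

Then $y_{j_z}\in[w/2,w]$ and $y_{j_z+n}\le w_0/8$. Consecutive values of $\log y_j$ differ by $4\varepsilon$. So any interval $[x,x']\subseteq[w_0/4,w/2]$ with $\log(x'/x)\ge4\varepsilon$ contains at least $\log(x'/x)/(8\varepsilon)$ of the terms with $j_z\le j<j_z+n$.

We claim that at least $c_2n$ of these $n$ terms satisfy $1-\cos y_j\ge w_0^2/64$, for a numerical constant $c_2>0$. If $w\le100$, use the interval $[w_0/4,w_0/2]$, on which $1-\cos y\ge y^2/4$.

If $w>100$, use the intervals $[(2l-\frac32)\pi,(2l-\frac12)\pi]$ for $1\le l\le w/20$, on which $\cos y\le0$. The $l$-th interval has logarithmic length at least $1/(2l)\ge10\varepsilon$. Together they contain at least $\log(w/20)/(16\varepsilon)$ terms. This proves the claim.

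Take $c_1=c_2/256$. By (10), the sum in the lemma is at least

$$\frac{c_2n}2\cdot\frac{w_0^2}{64}\ge\frac{c_1}\varepsilon\log(1+w^2).$$

Concavity of the logarithm gives $\log(1+w^2)\ge\min\{1,z^2\}\log(1+t^2)$. □

LEMMA **4** (Smoothness at the noise scale). *Let $\Lambda=32/c_1$, and suppose $\mathbb E\min\{1,Z^2\}=\Lambda\varepsilon$. Let $H(s,x)=F(x+V_0(s)\mid s)$ for any measurable $V_0$. Then (6) holds for some $f$ and $\chi\ge\varepsilon$ with $|f|+|\partial_xf|\lesssim1$ and $\int\chi\,d\mu\lesssim\varepsilon$.*

*Proof.* **(1) A good event.** Let $\rho$ be the law of $Z$, and put

$$\xi(s,z)=2\,\mathbb E\{\eta(s,S_0)\mid Z=z\}\in[0,1].$$

Then $\iint\xi\,d\mu\,d\rho\le2\varepsilon$. Let $\mathcal Z$ be the set of $z\ne0$ with $\int\xi(s,z)\mu(ds)\le c_1/4$. Define $\rho_*(dz)=\mathbb I\{z\in\mathcal Z\}\min\{1,z^2\}\rho(dz)$. By Markov's inequality,

$$\rho_*(\mathbb R)\ge\Lambda\varepsilon-8\varepsilon/c_1\ge\Lambda\varepsilon/2.$$

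For $z\in\mathcal Z$, let $B_z$ be the event that (10) fails for $\xi_j=\xi(S_{4j},z)$. We show that $\mathbb P(B_z)\lesssim\varepsilon$.

Starting at $j_z$, divide the indices into blocks of length $n_0=\lceil1/\varepsilon\rceil$. Let $M_0,M_1,\dots$ be the block averages of the $\xi_j$. Iterating Lemma 1(b) with $q=1$ gives $|\mathrm{Cov}(\xi_i,\xi_j)|\le(3/4)^{|i-j|}+8\varepsilon$. Hence $\mathrm{Var}(M_0)\lesssim\varepsilon$.

A window of length $n\ge n_0$ starting at $j_z$ is covered by blocks of total length at most $2n$. So on $B_z$, the average of $M_0,\dots,M_{l-1}$ exceeds $c_1/2$ for some $l$. Since $\mathbb EM_0\le c_1/4$, the corresponding average of $(M_i-\mathbb EM_0)^2$ exceeds $c_1^2/16$.

The maximal ergodic inequality (Kallenberg, 2002, Chapter 10) states that a stationary nonnegative sequence $(T_i)$ satisfies $\mathbb P(\sup_l l^{-1}\sum_{i<l}T_i>x)\le\mathbb ET_0/x$. It gives $\mathbb P(B_z)\le16\,\mathrm{Var}(M_0)/c_1^2\lesssim\varepsilon$.

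Let $\mathcal E$ be the event that $\rho_*\{z:B_z\text{ occurs}\}\le\rho_*(\mathbb R)/2$. It is determined by $(S_{4j})_{j\ge0}$. By Fubini's theorem and Markov's inequality, $\mathbb P(\mathcal E^c)\lesssim\varepsilon$.

**(2) Fourier decay on the good event.** Fix $|t|\le1/\varepsilon$, and write

$$G=\sum_{j\ge0}(\lambda^{4j}X_{4j}+\lambda^{4j+1}Y_j),\qquad Y_j=X_{4j+1}+\lambda X_{4j+2}+\lambda^2X_{4j+3}.$$

Given all the variables $S_{4j},S_{4j+1},X_{4j}$, the $Y_j$ are independent, and the law of $Y_j$ depends only on $(S_{4j+1},S_{4j+4})$. Consequently,

$$\big|\mathbb E_s(e^{itG}\mathbb I_{\mathcal E})\big|\le\mathbb E_s\Big[\mathbb I_{\mathcal E}\prod_j\psi_j\Big],\qquad\psi_j=\big|\mathbb E(e^{i\lambda^{4j+1}tY_j}\mid S_{4j+1},S_{4j+4})\big|.$$

We use three facts. First, $\psi_j\le1-\frac12(1-\psi_j^2)$. Second, $1-|\mathbb E(e^{ixY}\mid S_0,S_3)|^2=\mathbb E(1-\cos xZ\mid S_0,S_3)$. Third, $P(s,ds')\ge\{\frac12-\eta(s,s')\}\mu(ds')$. Together they give

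$$\mathbb E(\psi_j\mid S_0,\dots,S_{4j})\le1-L_j\le e^{-L_j},$$

where

$$L_j=\frac14\int\{1-\xi(S_{4j},z)\}\{1-\cos(\lambda^{4j+1}tz)\}\,\rho(dz).$$

Thus $\mathbb E_s\prod_{j<J}\psi_je^{L_j}\le1$ for every $J$. On $\mathcal E$, Lemma 3 applies to a set of $z$ with $\rho_*$-mass at least $\Lambda\varepsilon/4$. Hence, on $\mathcal E$,

$$\sum_jL_j\ge\frac{c_1\Lambda}{16}\log(1+t^2)=2\log(1+t^2).$$

Fatou's lemma now yields

$$\big|\mathbb E_s(e^{itG}\mathbb I_{\mathcal E})\big|\le(1+t^2)^{-2}\qquad(|t|\le1/\varepsilon).\tag{11}$$

By continuity in $t$, one exceptional null set of states suffices for all $t$.

**(3) Smoothing.** Put $H^\circ(s,x)=\mathbb P_s(G-V_0(s)\le x,\ \mathcal E)$ and $\chi(s)=\varepsilon+\mathbb P_s(\mathcal E^c)$. Then $|H-H^\circ|\le\chi$ and $\int\chi\,d\mu\lesssim\varepsilon$.

Let $\varphi$ be the probability density proportional to $\{\sin(x/4)/x\}^4$. It has a finite first moment and is bounded below on $[-1,1]$. Its Fourier transform vanishes outside $[-1,1]$. With $\varphi_\varepsilon(x)=\varphi(x/\varepsilon)/\varepsilon$, define

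$$f(s,x)=\int\varphi_\varepsilon(x-y)\,H^\circ(s,dy).$$

Fourier inversion and (11) give $|f|+|\partial_xf|\lesssim\int(1+|t|)(1+t^2)^{-2}dt\lesssim1$.

Since $f$ is bounded and $\varphi$ is bounded below on $[-1,1]$, each interval of length $2\varepsilon$ has $H^\circ(s,\cdot)$-mass $O(\varepsilon)$. Hence $|H^\circ(s,x+y)-H^\circ(s,x)|\lesssim|y|+\varepsilon$, and so $|H^\circ-H^\circ*\varphi_\varepsilon|\lesssim\varepsilon$. The function $H^\circ*\varphi_\varepsilon$ has derivative $f$. Taylor's theorem applied to it proves (6). □

## A.3 Proof of Theorem 2

Let $e(s)=\sup_x|F(x\mid s)-\Phi(x-V(s))|$. By Assumption 2, $\int e\,d\nu\le K\Delta(V,\Phi)\le\delta$.

**(i)** The quantity $\Phi(c-V(s))$ is nonincreasing in $V(s)$. So $a^V_b$ minimizes $\int a(s)\Phi(c-V(s))\,\nu(ds)$ among rules of mass $b$. For every such rule $a$,

$$\ell(a^V_b;c)-\ell(a;c)\le\int|a^V_b-a|\,e\,d\nu\le K\Delta(V,\Phi).\tag{12}$$

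This proves (i). The argument applies to every location model.

**(ii)** By (2) and (12), $\mathrm{FDR}(a^V_b)\le\alpha+\delta/b$. Multiplying by $\alpha b/(\alpha b+\delta)$ gives $\alpha$. Changing the ranking lowers the true mass $b-\ell$ by at most $\delta$. The randomization lowers it by at most $b\delta/(\alpha b+\delta)\le\delta/\alpha$ more. The power bound follows from (2).

**(iii)** Let $\mathcal S^V$ consist of the $|\mathcal S|$ units with the largest $V$. Condition on $\mathcal S$ and on the test states $s_1,\dots,s_m$. As in (12),

$$\sum_{j\in\mathcal S^V}F(c\mid s_j)-\sum_{j\in\mathcal S}F(c\mid s_j)\le\sum_{j=1}^me(s_j).$$

The right side has expectation at most $m\delta$, which proves the first claim.

Now put $b=\sqrt{\delta/\alpha}$. Output $\mathcal S^V$ if $|\mathcal S|\ge bm$, and the empty set otherwise. The FDR is then at most $\alpha+\delta/b=\alpha(1+b)$. Keeping the output with probability $1/(1+b)$ restores the level $\alpha$. Each of these two modifications loses at most $bm$ expected true discoveries.

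**(iv)** By the Markov property, $\ell(a;c)$ equals the expression for $\ell_k(a;c)$ with $F(\cdot\mid S_k)$ in place of $\Phi(\cdot-V(S_k))$. The difference is therefore at most $\int e\,d(\nu P^k)$. Since $\nu P^k\le K\mu$, this is at most $\delta$. □

## A.4 Proof of Theorem 3

**(1) Construction.** Let $\tau_*$ be the least $j\ge1$ with $\theta(j)\le j(1-\gamma)$, so that $\kappa(\theta)\le2\tau_*(1-\gamma)$. Put

$$\tau=\min\Big\{\tau_*,\Big\lceil\frac1{2(1-\gamma)}\Big\rceil\Big\},\qquad p=\frac{1-\gamma}{64}.$$

Then

$$\tfrac12\min\{1,\kappa(\theta)\}\le\tau(1-\gamma)\le\tfrac32,\qquad\gamma^{\tau-1}>\tfrac12.\tag{13}$$

Let $B_t$ be Bernoulli$(p)$ variables, $\zeta_t$ fair signs, and $U_t$ uniform on $[-1,1]$, all independent. Consider the MDP with one action and

$$S_t=(B_t,\dots,B_{t+\tau-1}),\qquad R_t=B_t\zeta_t+pU_t.$$

The state announces which of the next $\tau$ steps contain a fair lottery. The stationary law $\mu$ is the product Bernoulli law, and we take $\nu=\mu$. Rewards are bounded. Because of the term $pU_0$, every return density is at most $1/(2p)$.

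**(2) Mixing.** For $j\ge\tau$, the states $S_0$ and $S_j$ are independent, so $\beta(j)=0$. For $1\le j<\tau$, the coefficient $\beta(j)$ is the total variation distance between the law of $(S_0,S_j)$ and $\mu\otimes\mu$. Both laws give mass at least $1-2p\tau$ to $(\mathbf0,\mathbf0)$. By the minimality of $\tau_*$,

$$\beta(j)\le2p\tau\le(\tau-1)(1-\gamma)<\theta(\tau-1)\le\theta(j).$$

**(3) The optimal ranking reverses.** All return laws are continuous and symmetric about zero. From state $\mathbf0$ we have $\mathbb E|G|\le2p/(1-\gamma)=1/32$. Markov's inequality and symmetry give $F(-\frac14\mid\mathbf0)\le\frac1{16}$.

From a state $s\ne\mathbf0$, the return is $\gamma^t\zeta_t$, for some $t<\tau$, plus an independent symmetric variable. By (13), $F(-\frac14\mid s)\ge\frac14$. Using symmetry again, every $s\ne\mathbf0$ satisfies

$$F(-\tfrac14\mid s)-F(-\tfrac14\mid\mathbf0)=F(\tfrac14\mid\mathbf0)-F(\tfrac14\mid s)\ge\tfrac3{16}.$$

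Let $b=\mu(s\ne\mathbf0)=1-(1-p)^\tau$. By (13),

$$\frac{\min\{1,\kappa(\theta)\}}{256}\le\frac{p\tau}2\le b\le\frac12.$$

Given a score $U$, let $y$ be the mass of nonzero states selected by $a^U_b$.

At $c=-\frac14$, compare $a^U_b$ with the rule that selects mass $b$ from state $\mathbf0$. The false mass of $a^U_b$ is larger by at least $3y/16$. At $c=\frac14$, compare it with the rule that selects all nonzero states. Its false mass is larger by at least $3(b-y)/16$. Hence

$$\Gamma(U)\ge\frac{3b}{32}\ge\frac{\min\{1,\kappa(\theta)\}}{3000}.$$

Finally, (12) with $K=1$ gives $\Delta(V,\Phi)\ge\Gamma(V)$ for every location model, which proves the second bound. □
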